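\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\ifd}{\mathrel{{:}{-}}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Small Nonrecursive Datalog Rewritings\\ by Unrolling the Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $q$ be a Boolean conjunctive query and $\Sigma$ a set of
tuple-generating dependencies from a class with the polynomial witness
property. Gottlob and Schwentick showed that, over databases with two
distinguished constants, $(\Sigma,q)$ can be rewritten in polynomial time
into a nonrecursive Datalog program. Their program guesses an encoded chase
sequence and checks that it is legal. We give a short, self-contained proof
in which the order of the rules is fixed in advance and every guess yields a
legal chase sequence. The predicates defined by our program have arity at
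most $\max(a+1,3)$, where $a$ is the largest arity in $\Sigma$. The original
theorem needs a numerical domain for this bound and otherwise loses a
logarithmic factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Query rewriting lets an ordinary database system answer queries under an
ontology: the query and the ontology are compiled into one query over the
stored data. This is useful only if the compiled query is reasonably small,
and the classical algorithms produce exponentially large ones. Gottlob and
Schwentick~\cite{GS} showed that the blow-up can be avoided when entailments
have short chase proofs and the database provides two distinguished
constants. Their proof builds an interpreter for the chase in Datalog. The
purpose of this paper is to show that no interpreter is needed.

\subsection{Main Results}
Ontologies are finite sets of \emph{tuple-generating dependencies (tgds)}.
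The hypothesis on them is the one introduced in~\cite{GS}; the chase is
recalled in Section~\ref{sec:prelim}.

\begin{definition}
A class $\mathcal C$ of tgds has the \emph{polynomial witness property (PWP)}
if there is a polynomial $\gamma$ with the following property. Whenever
$D,\Sigma\models q$ for a database $D$, a finite $\Sigma\subseteq\mathcal C$
and a Boolean conjunctive query $q$, some chase sequence of at most
$\gamma(|\Sigma|,|q|)$ steps produces a match of $q$.
\end{definition}

We prove the following, stated precisely in Section~\ref{sec:main}.

\medskip\noindent\textbf{Theorem 1.} \emph{For $\Sigma$ from a class with the
PWP, every Boolean conjunctive query can be rewritten in polynomial time into
a nonrecursive Datalog program that is correct on all databases with two
distinguished constants. The predicates it defines have arity at most
$\max(a+1,3)$, where $a$ is the largest arity in $\Sigma$.}
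\medskip

The idea is that every sequence of at most $N$ rules from $\Sigma$ is a
subsequence of one fixed list, namely $\Sigma$ written out $N$ times. We give
each entry of this list its own variables and its own nulls, and guess only
the values of the variables. An entry fires if its body is available, and is
skipped otherwise. So no rule or predicate has to be guessed or encoded, and
no consistency conditions have to be checked. Whether an entry fires is given
by a one-line monotone recurrence, which a single Datalog rule evaluates.

\subsection{Other Results}
Theorem~1 removes the numerical domain from the constant-arity rewritings
of~\cite{GS} for linear tgds of bounded arity. Under the hypotheses of
Theorem~1, the construction also gives the known polynomial positive
existential rewritings~\cite{price}.

\subsection{Structure of the Paper}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} contains
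the whole proof. The two consequences are drawn in Section~\ref{sec:further}.
Section~\ref{sec:related} compares the proof with earlier ones and credits the
ideas it borrows.

\section{Preliminaries and Assumptions}\label{sec:prelim}
A \emph{database} $D$ is a finite set of facts. A \emph{tgd} is a sentence
$\forall\bar X\,(B\to\exists\bar Z\,H)$, where the body $B$ and the head $H$
are conjunctions of atoms and every variable of $H$ outside $\bar Z$ occurs in
$B$. A \emph{Boolean conjunctive query (BCQ)} $q$ is an existentially closed
conjunction of atoms. We treat conjunctions of atoms as sets. A \emph{match}
of $q$ in a set $I$ of facts is a substitution $h$ with $h(q)\subseteq I$. We
write $D,\Sigma\models q$ if $q$ holds in every model of $\Sigma$ that
contains $D$. The sizes $|\Sigma|$ and $|q|$ count symbols. Everything below
holds whether or not constants are allowed in tgds and queries.

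A \emph{chase step} on $I$ takes a tgd and a match $h$ of its body in $I$,
extends $h$ by sending $\bar Z$ to distinct \emph{nulls} not occurring in $I$,
and adds $h(H)$ to $I$. A \emph{chase sequence} is a sequence
$D=J_0,J_1,\dots,J_s$ in which each set arises from the previous one by a
step with a tgd of $\Sigma$. The chase is sound: if $q$ has a match in $J_s$,
then $D,\Sigma\models q$. Indeed, the inclusion of $D$ in any model of
$\Sigma$ extends, step by step, to a homomorphism from $J_s$ to that model.
Facts whose predicate occurs in neither $\Sigma$ nor $q$ have no effect on
steps or matches, and we disregard them when discussing the chase.

As in~\cite{GS}, every database has two distinct constants $0$ and $1$, given
by the relations $\pr{Zero}=\{0\}$ and $\pr{One}=\{1\}$. They may also occur
in other facts. In a Datalog rule, $0$ and $1$ abbreviate variables bound by
these two relations. We do not need the inequality relation or the normal
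form for tgds assumed in~\cite{GS}.

For a Datalog program $P$, we write $D\models P$ if $P$ derives the
propositional atom $\pr{goal}$ from $D$. The \emph{arity} of $P$ is the
largest arity of a predicate that $P$ defines. Apart from these, our programs
mention only $\pr{Zero}$, $\pr{One}$ and the predicates of $\Sigma$ and $q$.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of tgds that has the PWP with polynomial
$\gamma\ge1$. Given a finite $\Sigma\subseteq\mathcal C$ and a BCQ $q$, one
can compute in polynomial time a nonrecursive Datalog program $P$ such that,
for every database $D$ with the constants $0$ and $1$,
\[ D,\Sigma\models q \quad\Longleftrightarrow\quad D\models P . \]
The arity of $P$ is at most $\max(a+1,3)$, where $a$ is the largest arity in
$\Sigma$. Its size is $O(S^2\log S)$ symbols, where
$S=\gamma(|\Sigma|,|q|)\cdot|\Sigma|+|q|$.
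\end{theorem}

This contains both parts of Theorem~1 of~\cite{GS}. Part~(a) there is the same
arity bound for databases equipped with a long enough ordered range of
numbers. Part~(b) is a bound larger by a factor $O(\log\gamma(|\Sigma|,|q|))$
for all other databases.

\paragraph{Proof.}
We unroll $\Sigma$, express the unrolled chase as a monotone circuit, and
write the circuit as a Datalog rule.

\paragraph{Unrolling.}
Let $N=\gamma(|\Sigma|,|q|)$. Write out the tgds of $\Sigma$ in some order and
repeat this block $N$ times. Rename variables so that no two entries of the
list share a variable, and none shares one with $q$. Then replace each
existential variable by a null of its own. The result is a list
\[ B_1\to H_1,\quad\dots,\quad B_n\to H_n \]
containing nulls $\bot_1,\dots,\bot_m$, each of which belongs to exactly one
entry. Put $B_{n+1}=q$ and $H_{n+1}=\emptyset$.

Let $\Delta$ consist of $0$, $1$, the constants of $\Sigma$ and $q$, and the
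values that $D$ holds in the relations of $\Sigma$ and $q$. To make room for
the nulls, we work in $V=\Delta^{L+1}$ with $L=\lceil\log_2(m+1)\rceil$. We
identify
\[ c\in\Delta \text{ with } (c,0,\dots,0),\qquad
   \bot_k \text{ with } (0,k_1,\dots,k_L), \]
where $k_1\dots k_L$ is $k$ in binary. As $k\ge1$, all these vectors are
distinct.

An \emph{assignment} $h$ maps the variables of $B_1,\dots,B_{n+1}$ to $V$. It
determines sets $D=I_0\subseteq I_1\subseteq\cdots$ as follows. Entry $i$
\emph{fires} if $h(B_i)\subseteq I_{i-1}$. In that case
$I_i=I_{i-1}\cup h(H_i)$, and otherwise $I_i=I_{i-1}$.

\begin{example}
Let $\Sigma=\{T(X)\to\exists Z\,R(X,Z),\ R(X,Y)\to T(Y)\}$ and
$q=\{R(U,W),T(W)\}$. Two blocks give the list
\[\begin{array}{ll}
1:\ T(X_1)\to R(X_1,\bot_1)\qquad & 2:\ R(X_2,Y_2)\to T(Y_2)\\
3:\ T(X_3)\to R(X_3,\bot_2)       & 4:\ R(X_4,Y_4)\to T(Y_4)
\end{array}\]
and $q$ is entry~5. Let $D$ contain just $T(c)$, with $c\ne0$. Send
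$X_1,X_4,U$ to $c$, send $Y_4,W$ to $\bot_1$, and send the other variables to
$0$. Then exactly the entries $1$, $4$ and $5$ fire.
\end{example}

\begin{lemma}\label{lem:unroll}
$D,\Sigma\models q$ if and only if entry $n+1$ fires under some assignment.
\end{lemma}

\begin{proof}
($\Leftarrow$) When entry $i$ fires, each variable of $H_i$ has a value that
occurs in $I_{i-1}$, because the variable occurs in $B_i$. By induction, every
value in $I_i$ is therefore an element of $\Delta$ or a null of one of the
entries $1,\dots,i$. So the nulls of entry $i$ do not occur in $I_{i-1}$, and
each firing of an entry $i\le n$ is a chase step. If entry $n+1$ fires, then
$h$ is a match of $q$ in $I_n$, and $D,\Sigma\models q$ by soundness.

($\Rightarrow$) The PWP gives a chase sequence $J_0,\dots,J_s$ with $s\le N$
and a match of $q$ in $J_s$. Let $i_t$ be the entry of the $t$-th block that
copies the tgd used in step $t$, and let $i_0=0$. Then $i_0<i_1<\dots<i_s$.
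After renaming nulls, step $t$ introduces the nulls of entry $i_t$. Let $h$
agree with the match of step $t$ on the variables of entry $i_t$, and with the
match of $q$ on those of $q$, and let it be $0$ elsewhere. This is well
defined, since entries share no variables.

We claim that $J_t\subseteq I_{i_t}$ for all $t\le s$. This is clear for
$t=0$. If it holds for $t-1$, then
$h(B_{i_t})\subseteq J_{t-1}\subseteq I_{i_t-1}$. So entry $i_t$ fires, and
$J_t=J_{t-1}\cup h(H_{i_t})\subseteq I_{i_t}$. Hence
$h(q)\subseteq J_s\subseteq I_n$. \qed
\end{proof}

\paragraph{The circuit.}
The set $I_{i-1}$ consists of $D$ and the heads of the earlier entries that
fire. Thus entry $i$ fires if and only if $F_i$ is true, where
\begin{equation}\label{eq:F}
F_i\;=\;\bigwedge_{A\in B_i}\Bigl(\,[A\in D]\ \vee
  \bigvee_{j<i,\ A'\in H_j}\bigl(F_j\wedge[A=A']\bigr)\Bigr).
\end{equation}
Here $A'$ ranges only over atoms with the same predicate as $A$, and the
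brackets stand for the tests $h(A)\in D$ and $h(A)=h(A')$.

We spell out these tests in coordinates. Split each variable $X$ into
variables $X^0,\dots,X^L$ over $\Delta$. For a constant or null $t$, let
$t^0,\dots,t^L$ be the coordinates of its vector. For $A=R(t_1,\dots,t_r)$ and
$A'=R(u_1,\dots,u_r)$, the tests are
\[
[A\in D]\;=\;R(t_1^0,\dots,t_r^0)\wedge
   \bigwedge_{p=1}^{r}\bigwedge_{l=1}^{L}\pr{Eq}(t_p^l,0),
\qquad
[A=A']\;=\;\bigwedge_{p=1}^{r}\bigwedge_{l=0}^{L}\pr{Eq}(t_p^l,u_p^l),
\]
where $\pr{Eq}$ is equality on $\Delta$. Empty disjunctions are omitted, and
an empty conjunction is read as $\pr{Eq}(0,0)$.

Computing each $F_j$ only once, we obtain from~\eqref{eq:F} a circuit $C$ with
binary $\wedge$- and $\vee$-gates, atoms as inputs, and output $F_{n+1}$. It
does not depend on $D$. By Lemma~\ref{lem:unroll}, $D,\Sigma\models q$ if and
only if some values in $\Delta$ for the variables of $C$ make $C$ true.

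\paragraph{The program.}
The first rules of $P$ define $\Delta$, equality and the two truth tables:
\begin{align*}
&\pr{Dom}(c). && c \text{ is $0$, $1$ or a constant of $\Sigma$ or $q$}\\
&\pr{Dom}(X_p)\ifd R(X_1,\dots,X_r). && R\text{ in $\Sigma$ or $q$},\ 1\le p\le r\\
&\pr{Eq}(X,X)\ifd\pr{Dom}(X).\\
&\pr{And}(b,b',b\wedge b').\quad\pr{Or}(b,b',b\vee b'). && b,b'\in\{0,1\}
\end{align*}
Next, for $R=\pr{Eq}$ and for each predicate $R$ of $\Sigma$ or $q$, we define
a version $R^{?}$ that tests $R$ only if its last argument is $1$:
\begin{align*}
R^{?}(X_1,\dots,X_r,1)&\ifd R(X_1,\dots,X_r).\\
R^{?}(X_1,\dots,X_r,0)&\ifd \pr{Dom}(X_1),\dots,\pr{Dom}(X_r).
\end{align*}
The last rule has head $\pr{goal}$. It uses the variables of $C$ and a new
variable $G_g$ for every gate $g$, inputs included. Its body consists of
$\pr{One}(G_{\mathrm{out}})$, for the output gate, and one atom per gate:
\begin{align*}
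&R^{?}(\bar t,G_g) && \text{if $g$ is the input } R(\bar t),\\
&\pr{And}(G_e,G_f,G_g) && \text{if } g=e\wedge f,\\
&\pr{Or}(G_e,G_f,G_g) && \text{if } g=e\vee f.
\end{align*}

\begin{lemma}\label{lem:gates}
$D\models P$ if and only if some values in $\Delta$ make $C$ true.
\end{lemma}

\begin{proof}
Given such values, set each $G_g$ to the truth value of $g$. This satisfies
the body of the last rule.

Conversely, suppose that this body is satisfied. The variables of $C$ then
have values in $\Delta$. Under these values, $G_g=1$ implies that $g$ is true.
For inputs this is the definition of $R^{?}$, and for the other gates it
follows by induction from the truth tables. As $G_{\mathrm{out}}=1$, the
circuit is true. \qed
\end{proof}

\paragraph{Size and arity.}
We have shown that $D,\Sigma\models q$ if and only if $D\models P$, and $P$ is
visibly nonrecursive. The unrolled list has $O(S)$ symbols, and
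$L=O(\log S)$. In~\eqref{eq:F}, each of the $O(S)$ predicate occurrences and
argument positions in the bodies is compared with $O(S)$ head atoms. So $C$
has $O(S^2\log S)$ gates, $P$ has $O(S^2\log S)$ symbols, and both can be
written down in polynomial time.

All predicates defined by $P$ have arity at most $\max(a+1,3)$, except
possibly $R^{?}$ for an $R$ that occurs in $q$ but not in $\Sigma$. Such an
$R$ is in no head, so each input $g=R(\bar t)$ reaches the output through
$\wedge$-gates only, and the last rule forces $G_g=1$. We may therefore replace
$R^{?}(\bar t,G_g)$ by $R(\bar t),\pr{One}(G_g)$ and delete the rules for
$R^{?}$. Theorem~\ref{thm:main} is proved. \qed

\paragraph{Remark 1.}
The PWP was used only to obtain $N$ for the given pair $(\Sigma,q)$. For
arbitrary $\Sigma$, $q$ and $N$, the program is sound, and it finds every
entailment that has a witness of at most $N$ steps.

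\paragraph{Remark 2.}
Let $q(\bar X)$ have output variables, and suppose that $N$ steps suffice for
every BCQ $q(\bar c)$. Conjoin $\pr{Eq}(X^l,0)$ to the output of $C$ for all
$X\in\bar X$ and $l\ge1$, and give the last rule the head
$\pr{goal}(\bar X^0)$. Both lemmas go through with $\bar X$ held at a tuple
$\bar c$ over $\Delta$. So the program returns exactly those $\bar c$ for
which $D,\Sigma\models q(\bar c)$. The arity bound then holds for all defined
predicates other than $\pr{goal}$.

\section{Further Results Derived From the Main Theorem}\label{sec:further}

\subsection{Linear TGDs}
Call a tgd \emph{linear} if its body and its head are single atoms. For every
fixed $a$, the linear tgds over predicates of arity at most $a$ have the PWP.
This is due to Johnson and Klug~\cite{JK} for inclusion dependencies; see
\cite[Section~4.1]{GS} for linear tgds. Theorem~\ref{thm:main} now gives the
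following.

\begin{corollary}
Fix $a$. Over databases with $0$ and $1$, BCQs under linear tgds of arity at
most $a$ have polynomial-time computable nonrecursive Datalog rewritings of
arity at most $\max(a+1,3)$. In particular, arity $3$ suffices when all
predicates of $\Sigma$ are unary or binary.
\end{corollary}

\subsection{Positive Existential Rewritings}
The dependency graph of $P$ has constant depth. Replacing each defined
predicate by the disjunction of its rule bodies, with equalities for the head
arguments, therefore increases the size only polynomially. This recovers a
result of~\cite{price}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, one can compute in polynomial
time a positive existential sentence with equality that holds in a database
$D$ with $0$ and $1$ if and only if $D,\Sigma\models q$.
\end{corollary}

\section{Related Work on Query Rewriting}\label{sec:related}
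The first rewriting algorithm for DL-Lite, by Calvanese et al.~\cite{DLLite},
produces unions of conjunctive queries that can be exponentially large. The
PWP and the polynomial rewriting theorem are due to Gottlob and
Schwentick~\cite{GS}. They bring all predicates and rule bodies to a uniform
shape. For each position of a chase sequence they guess a predicate number, an
origin flag, a tuple, a rule number and pointers to the premises, and they tie
these guesses together by five families of conditions. Two further
transformations reduce the arity and simulate the ordered numerical domain.

Kikot et al.~\cite{KKPZ} observed that, for OWL~2~QL, equality and two
constants suffice even for a polynomial positive existential rewriting. They
also proved exponential lower bounds for nonrecursive Datalog rewritings that
use no extra constants. The journal article of Gottlob et al.~\cite{price}
brings the upper and lower bounds together and contains the simplest earlier
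proof of the upper bound that we know. As we recall that proof (we have not
rechecked the published text), it also gives the tgds a uniform shape, guesses
the predicate and the arguments of each atom of a chase sequence, and checks
that each guessed atom is justified. In the proof above, rules and predicates
are fixed by their position in the list. The uniform shape, the encoding of
atoms and the legality check all disappear, and one construction serves for
both parts of the original theorem. Later work treats combined rewritings,
which may also modify the database~\cite{GMP}, and classifies the size of
rewritings by circuit complexity~\cite{BKKPZ}.

Several ingredients of our proof are borrowed. Naming a null by its place of
creation, coding numbers by $0$ and $1$, and using ternary relations as Boolean
gates all appear in~\cite{GS}. Introducing one variable per gate goes back to
Tseitin~\cite{Tseitin}, and its one-sided form for monotone contexts to
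Plaisted and Greenbaum~\cite{PG}. Seeking one substitution for several
variable-disjoint copies of the axioms is familiar from Herbrand-style theorem
proving~\cite{Andrews}. Unrolling is standard in bounded model
checking~\cite{BMC} and in translating Datalog into monotone
circuits~\cite{ACY}. Our contribution is to apply a fixed unrolling to the
chase, so that the rewriting reduces to Lemma~\ref{lem:unroll} and the
recurrence~\eqref{eq:F}.

\end{document}
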